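\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bh}{\boldsymbol{h}}

\begin{document}

\title{Identifying Lag Weights in Adaptive Cumulative Exposure Distributed Lag Non-Linear Models using a Single Truncated Cubic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Studies of air pollution and health often ask which past days of exposure matter most. Adaptive cumulative exposure distributed lag non-linear models (ACE-DLNMs) answer with an estimated lag weight function, which is meaningful only if it is identifiable. Pan, Shin, McGee and Stringer showed that scale and sign constraints identify the model for some knot sequence of the exposure spline. We give a shorter proof. We perturb the exposure by one truncated cubic, shifted so that one of two candidate models does not respond. The other model then cannot respond either, which forces a fourfold integral of a weight difference to vanish. The proof does not differentiate the exposure-response function, manipulate a B-spline basis, or fit the knots to the weights being compared. It shows that a single knot, fixed in advance, is enough. We also determine exactly which knot sequences identify the model.
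\end{abstract}

\section{Introduction}
\label{s:intro}

The health effects of air pollution can be delayed, and can depend non-linearly on the amount of exposure. The adaptive cumulative exposure distributed lag non-linear model (ACE-DLNM) describes these features with two unknown functions: a weight that accumulates past exposure, and a response function applied to the total \citep{wilson2022,pan2025,pan2026}. Both are interpreted in applications, so both need to be identifiable. The main theoretical result of \citet[Proposition 1]{pan2025} states that they are, under scale and sign constraints, for some knot sequence of the spline that represents the exposure.

Two lines of earlier work bear on this result. The first concerns indices that are integrals. \citet{kong2010} and \citet{ma2016} established identifiability of related models under other constraints, and \citet{hooker2013} studied the linear convolution model. For the ACE-DLNM itself, the only proof we know is that of \citet[Web Appendix D.2]{pan2025}. It differentiates the model in every B-spline coefficient of the exposure, eliminates the derivatives of the response functions, and then builds a knot sequence around the two weights being compared.

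The second line concerns single-index models with a finite-dimensional covariate. There differentiability is known to be unnecessary \citep{lin2007,balabdaoui2019}. Moving the covariate in a direction that leaves one index unchanged is also a standard device in the study of ridge functions (e.g.\ \citealp{aliev2016}), and we borrow it. These results do not settle the present problem, because at a given time a spline exposure detects only finitely many linear functionals of the weight.

In this paper, we observe that a single direction, a truncated cubic minus a constant, determines the whole weight function as time moves past its knot. The resulting proof: (1) consists of one substitution and one integral, (2) uses only that the response function is non-constant, (3) fixes the knots before any parameter is chosen, and (4) handles the covariate terms without a separate identifiability theorem for additive models. The result is stated in Section \ref{s:iden} and proved in full in \ref{a:main}.

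\section{Adaptive Cumulative Exposure Distributed Lag Non-Linear Model}
\label{s:model}

Let $\mathcal{T} \subset \mathbb{R}$ be a bounded set of times and $L>0$ the maximum lag. For a weight $w$ on $[0,L]$ and an exposure process $X$, write
$$
E_w(t;X) = \int_0^L w(l) X(t-l)\,dl, \qquad m_w = \int_0^L w(l)\,dl.
$$
The ACE-DLNM specifies the mean response $\mu_t$ through a known link $g$:
\begin{equation}
g(\mu_t) = f\{E_w(t;X)\} + \bh(\bz_t),
\label{eq:model}
\end{equation}
where $f$ is the response function and $\bh(\bz_t) = \sum_{j} h_j(z_{tj})$ collects the covariate terms, which may include a time trend.

\subsection{Spline Exposure Process}

The exposure is defined on a compact interval containing $t-l$ for all $t \in \mathcal{T}$ and $l \in [0,L]$. Given a finite knot sequence, let $\mathcal{S}$ be the space of cubic splines on this interval, that is, the span of the cubic B-splines \citep{deboor1978}. Its members are cubic polynomials between adjacent knots, and adding knots enlarges it. It contains the constants and, for each knot $\tau$, the \textit{truncated cubic} $(s-\tau)_+^3 = \max(s-\tau,0)^3$.

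\subsection{Constraints and Conditions}

The weight satisfies the constraints of \citet{wilson2022} and \citet{pan2025}:
$$
\text{(scale)}\quad \int_0^L w(l)^2\,dl = 1, \qquad\qquad \text{(sign)}\quad m_w > 0.
$$
As usual, a linear constraint is also needed to stop a constant from moving between $f$ and $\bh$. We let $f$ carry the intercept and centre $\bh$ over the observed covariates. The Conditions of \citet{pan2025} are:
\begin{enumerate}[(a)]
\item $X$ is a continuous, non-constant cubic spline;
\item $f$ is continuously differentiable, and is non-constant on the range of $E_w(\cdot\,;X)$;
\item $w$ is continuous on $[0,L]$.
\end{enumerate}

\subsection{Definition of Identifiability}
\label{ss:def}

Consider two parameter values $(\widetilde f,\widetilde w,\widetilde{\bh})$ and $(f^*,w^*,\bh^*)$ that satisfy the constraints and Conditions. They give the same mean when
\begin{equation}
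\widetilde f\{E_{\widetilde w}(t;X)\} + \widetilde{\bh}(\bz_t) = f^*\{E_{w^*}(t;X)\} + \bh^*(\bz_t).
\label{eq:same}
\end{equation}
We call the model \textit{identifiable} if the two values coincide whenever Equation \ref{eq:same} holds for all $t\in\mathcal{T}$, all $\bz_t$ and all $X \in \mathcal{S}$. Here $f$ is a function on $\mathbb{R}$. Excluding constant $X$, as Condition (a) does, changes nothing: constants are limits of non-constant splines and $f$ is continuous.

The exposure varies in this definition. \citet{pan2025} introduce $X$ as known, but their proof also lets it vary, since it differentiates Equation \ref{eq:same} in the coefficients of $X$. Some variation is unavoidable, because the statement for one fixed exposure path is false. Indeed, $X(s)=s$ satisfies Condition (a) for every knot sequence. For \textit{any} weight $w$ with $m_w>0$, the choice
$$
f(E) = \frac{1}{m_w}\left\{E + \int_0^L l\,w(l)\,dl\right\}
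$$
then gives $f\{E_w(t;X)\} = t$ for all $t$.

We read ``all $t$'' in their result as all $t$ in an interval, which is what allows Condition (b) to supply a time with $f' \neq 0$ in their proof. Section \ref{ss:ext} also covers two other readings, in which $X$ varies only slightly or $t$ is restricted to the observed days.

\section{Identifiability}
\label{s:iden}

\subsection{Main Result}

Call $u \in [0,L]$ a \textit{knot lag} if $u = t-\tau$ for some time $t \in \mathcal{T}$ and some knot $\tau$.

\begin{prop}
\label{prop:main}
Under Conditions (a)--(c) and the scale and sign constraints, the ACE-DLNM is identifiable for every knot sequence whose knot lags are dense in $[0,L]$. In particular, a single knot $\tau$ with $[\tau,\tau+L] \subseteq \mathcal{T}$ suffices.
\end{prop}

The proof is in \ref{a:main}. If $\mathcal{T}$ is any interval of positive length, equally spaced knots with spacing below that length make every $u \in [0,L]$ a knot lag. Hence an identifying knot sequence exists, which is Proposition 1 of \citet{pan2025}.

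\subsection{Relation to the Existing Proof}

Both proofs show that $w^*/m_{w^*} = \widetilde w/m_{\widetilde w}$ and then apply the constraints. We take this normalization from \citet{pan2025}. They reach the equality in two stages.

The first stage differentiates in each B-spline coefficient, sums the resulting equations by the partition of unity, finds a time at which both response functions have non-zero derivative, and divides. We replace this stage by the substitution $X \mapsto X+aV$, with $V$ chosen so that one side of Equation \ref{eq:same} does not move.

The second stage argues by contradiction. It finds an interval on which the normalized weights differ with constant sign, and chooses knots so that the support of a B-spline fits inside that interval. The knots therefore depend on both weights. We replace this stage by the classical formula for a repeated integral: integrating a function against a truncated cubic gives six times its fourth antiderivative. One knot then serves for all weights at once.

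\subsection{Local Perturbations and Discrete Times}
\label{ss:ext}

The following results are not needed for Proposition \ref{prop:main}; their proofs are in \ref{a:ext}. The first shows that arbitrarily small changes to a given exposure are enough, as they are for the derivatives taken by \citet{pan2025}. The knots may now depend on the true parameter value, but still not on its competitor.

\begin{prop}
\label{prop:local}
Let $\mathcal{T}$ be an interval, and fix $X$ and $(f^*,w^*,\bh^*)$ satisfying the constraints and Conditions. Finitely many knots can be added to those of $X$ so that the following holds for every $(\widetilde f,\widetilde w,\widetilde{\bh})$ satisfying the constraints and Conditions. If Equation \ref{eq:same} holds for all $t$ and $\bz_t$ on some neighbourhood of $X$ in $\mathcal{S}$, then $\widetilde w = w^*$, $\widetilde{\bh} = \bh^*$, and $\widetilde f = f^*$ on the range of $E_{w^*}(\cdot\,;X)$.
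\end{prop}

The second shows that the condition in Proposition \ref{prop:main} is exact.

\begin{prop}
\label{prop:converse}
If the knot lags are not dense in $[0,L]$, the ACE-DLNM is not identifiable.
\end{prop}

In particular, when $\mathcal{T}=\{1,\dots,N\}$, no finite knot sequence identifies all continuous weights. The third result shows that a suitable sequence does exist once $w$ has a finite basis expansion, as it does in estimation.

\begin{prop}
\label{prop:finite}
Let $\mathcal{T}$ be non-empty, and restrict $w$ to a $d$-dimensional space $W$ of continuous functions. There are $d$ knots such that the ACE-DLNM is identifiable for every knot sequence containing them.
\end{prop}

Taking $W$ to be the span of $\widetilde w$ and $w^*$ recovers, on any set of times, the form in which the knots are chosen after the two weights.

\section{Discussion}

Identifiability of the ACE-DLNM rests on two elementary facts. If two non-constant index models agree, a direction that leaves one index fixed must leave the other fixed. And a continuous function is determined by its fourth antiderivative. A truncated cubic connects the two, so a single knot does all of the work.

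These results concern the mean as a function of time and exposure. They do not say that one observed exposure series determines the parameters, which can fail (Section \ref{ss:def}). They also do not say how precisely the weight can be estimated. Finding checkable conditions on a single observed series is a natural next question.

\appendix
\renewcommand{\thesection}{Web Appendix \Alph{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Identifiability}
\label{a:main}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Suppose Equation \ref{eq:same} holds. Put $c = m_{w^*}/m_{\widetilde w} > 0$ and $v = w^* - c\,\widetilde w$, so that $\int_0^L v(l)\,dl = 0$.

Let $u = t-\tau$ be a knot lag. Since $m_{\widetilde w} \neq 0$, there is a constant $k$ such that the spline $V(s) = (s-\tau)_+^3 - k$ has $E_{\widetilde w}(t;V) = 0$. Then
$$
E_{w^*}(t;V) = E_{v}(t;V) = \int_0^u (u-l)^3\, v(l)\,dl =: D_v(u).
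$$
Replacing $X$ by $X + aV$ leaves the left side of Equation \ref{eq:same} unchanged at time $t$. Hence
\begin{equation}
f^*\{E_{w^*}(t;X) + a\,D_v(u)\} \quad \text{does not depend on } a.
\label{eq:flat}
\end{equation}
As $f^*$ is non-constant, $D_v(u) = 0$.

The knot lags are dense and $D_v$ is continuous, so $D_v = 0$ on $[0,L]$. Differentiating four times gives $6v = 0$, that is, $w^* = c\,\widetilde w$. The scale constraint gives $c = 1$.

Finally, adding constants to $X$ moves the common value $E_{w^*}(t;X)$ over all of $\mathbb{R}$. Thus $\widetilde f(E) - f^*(E) = \bh^*(\bz_t) - \widetilde{\bh}(\bz_t)$ for all $E$, $t$ and $\bz_t$. Both sides are therefore one constant, which is zero because $\bh^*$ and $\widetilde{\bh}$ are centred.
\end{proof}

\begin{remark}
Of Condition (b), the argument uses only that $f^*$ is non-constant. Of the spline space, it uses only that $\mathcal{S}$ is linear and contains $1$ and $(s-\tau)_+^3$. For splines of degree $r$, use $(s-\tau)_+^r$ and differentiate $r+1$ times.
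\end{remark}

\section{Extensions}
\label{a:ext}

We keep the notation $v$ and $D_v$ from \ref{a:main}.

\begin{proof}[Proof of Proposition \ref{prop:local}]
The function $E(t) = E_{w^*}(t;X)$ is continuous, so its range is an interval. By Condition (b), $f^{*\prime}\{E(t)\} \neq 0$ at some time, and hence throughout some $I = [t_1,t_1+\delta] \subseteq \mathcal{T}$ with $\delta>0$. Add the knots $t_1 - j\delta$ for $j = 0,\dots,\lfloor L/\delta \rfloor$. Every $u \in [0,L]$ is now a knot lag $t-\tau$ with $t \in I$. For this $t$, statement \ref{eq:flat} holds for small $a$, which forces $D_v(u) = 0$. As before, $\widetilde w = w^*$.

Adding small constants to $X$ shows that $\widetilde f - f^*$ equals $\bh^*(\bz_t) - \widetilde{\bh}(\bz_t)$ near each $E(t)$. It is thus locally constant on the range of $E$, and so constant there. Centring makes the constant zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
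Let $J \subset (0,L)$ be an open interval containing no knot lag. For every $t\in\mathcal{T}$ and $X \in \mathcal{S}$, the function $l \mapsto X(t-l)$ is a cubic polynomial on $J$. Let $\phi$ be the fourth derivative of a non-zero smooth function with compact support in $J$. Then $\phi \neq 0$, and $\phi$ is orthogonal to all cubics by integration by parts. In particular, $\int_0^L \phi(l)\,dl = 0$ and $E_\phi(t;X) = 0$ for all $t$ and $X$. The distinct weights
$$
w_\pm = \frac{1 \pm \phi}{\left\{L + \int_0^L \phi(l)^2\,dl\right\}^{1/2}}
$$
satisfy both constraints and have $E_{w_+} = E_{w_-}$. With a common $f$ and $\bh$, they give the same mean.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Since $D_v^{(4)} = 6v$, the linear functionals $v \mapsto D_v(u)$, $u \in (0,L)$, have no common zero in $W$ other than $v=0$. They therefore span the dual of $W$, and some $u_1,\dots,u_d$ give a basis. Fix $t \in \mathcal{T}$ and take the knots $t-u_1,\dots,t-u_d$. For $v = w^* - c\,\widetilde w \in W$, statement \ref{eq:flat} gives $D_v(u_i) = 0$ for each $i$, so $v=0$. The proof ends as in \ref{a:main}.
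\end{proof}

\begin{remark}
In the last proof, suppose $f^{*\prime}\{E_{w^*}(t;X)\} \neq 0$ at the chosen time $t$. Then statement \ref{eq:flat} is needed only for small $a$, so Equation \ref{eq:same} on a neighbourhood of $X$ already gives $\widetilde w = w^*$.
\end{remark}

\end{document}
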